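\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dd}{\mathrm d}
\newcommand{\J}{\mathbf J}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\SF}{\texttt{SympFlow}}
\newcommand{\SFs}{\texttt{SympFlows}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Int}{int}

\title{A Sharp Integrability Threshold for the Backward Error Analysis\\ of Symplectic Neural Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symplectic neural flow is the exact solution of a time-dependent Hamiltonian system. The a-posteriori analysis of the \SF\ architecture assumes that the Hamiltonian of this system is uniformly close to the true one, whereas training controls only averages. We determine when averages suffice. Consider a smooth Hamiltonian $H$ on $\R^{2d}$ with complete flow, and the population $L^r$ loss, $1<r<\infty$, made of a residual term and a Hamiltonian matching term. The backward error of a network is the smallest uniform size of a perturbation of $H$, not necessarily supported in the training domain, that reproduces the network's time step exactly. For networks that satisfy a confinement condition, we prove that a small loss forces a small backward error if and only if $r>d$. This is half the exponent that the Sobolev embedding requires. We find the optimal estimate, up to constants, for every $r>d$ and every weight of the matching term. The examples showing optimality are \SFs\ with $\tanh$ potentials on strictly nested domains. In particular, for $d\geq2$ the usual mean-square loss gives no certificate, whatever the weight, and mean-square matching of $k$ derivatives gives one exactly when $k>d/2$. Behind these results is a sharp Sobolev inequality for Hofer's norm on $\R^{2d}$.
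\end{abstract}

\section{Introduction}\label{sec:intro}

Symplectic integrators are trusted largely because of backward error analysis, which interprets their output as the motion of a slightly perturbed Hamiltonian system \cite{HLW}. The \SF\ architecture of Canizares, Murari, Sch\"onlieb, Sherry and Shumaylov \cite{SympFlow} brings this interpretation to neural networks. A \SF\ $\bar\psi$ is the exact flow of a Hamiltonian $\cH(\bar\psi)$ that can be computed from its weights. It is trained by penalizing the residual of the differential equation, and optionally the difference between $\cH(\bar\psi)$ and the target Hamiltonian $H$.

The a-posteriori theorem for this architecture \cite[Theorem 2]{SympFlow} assumes that both quantities are small at \emph{every} point of the domain. Its authors read these assumptions as saying that the loss is small. The loss, however, is a mean of squares. One would like to know whether a network with small loss is really the flow of a Hamiltonian uniformly close to $H$. The residual measures the gradient of $\cH(\bar\psi)-H$. On a phase space of dimension $2d$, the Sobolev embedding therefore gives a positive answer if squares are replaced by $r$-th powers with $r>2d$. For $r\leq2d$ the embedding fails, and $\cH(\bar\psi)-H$ can have arbitrarily tall spikes.

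This work shows that the true threshold is $r=d$. When $r>d$, the spikes can be removed without changing the time step of the network: there is another Hamiltonian, uniformly close to $H$, that generates the same step. When $r\leq d$ this is false, because a network can move an entire Lagrangian torus at negligible cost in the loss. Both statements come from one geometric fact. To bound the backward error it is enough to control the Hamiltonian on a fine grid of Lagrangian planes, and these have dimension $d$.

\subsection{Outline of the paper}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:method} recalls the architecture and defines the loss and the backward error. Section~\ref{sec:theory} states the results and outlines the proofs. Section~\ref{sec:examples} applies them to invariant tori and to two model systems, and Section~\ref{sec:conclusions} discusses their limits. Complete proofs are in Appendices~\ref{app:background}--\ref{app:sharp}.

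\subsection{Related Work}\label{sec:related}

\paragraph{Symplectic neural networks}
\SF\ is a time-dependent version of SympNets \cite{SympNets}, and its matching loss was introduced in \cite{Matching}. Universal approximation results for compositions of shears are given in \cite{SympNets,SympFlow,Tapley}. Berger and Turaev \cite{BT} prove density in the analytic topology, including for families of maps. Janik and Benner \cite{JB} show that time-adaptive SympNets are limited to separable Hamiltonians. These works study which networks exist. Our question is what can be deduced about a given network from the value of its loss.

\paragraph{Hofer's norm and integral norms}
The uniform backward error is a relative version of Hofer's norm \cite{Hofer}. If the uniform norm of the Hamiltonian is replaced by an $L^r$ norm with $r<\infty$, the resulting pseudo-distance degenerates \cite{EP,OW}. The $L^r$ norm of the vector field instead defines the hydrodynamic metric studied in \cite{ER,BS}. The general comparison between this metric and Hofer's that we know from the literature is the one given by the Sobolev embedding, for $r>2d$; see the introduction of \cite{BS} for its use on surfaces. We lower this exponent to its optimal value in every dimension.

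\paragraph{Lagrangian barriers and negligible sets}
The closest earlier result is due to Humili\`ere \cite[Proposition 3.2]{Humiliere}. It bounds Viterbo's norm of a map whose Hamiltonian is uniformly small outside one fixed set of small symplectic capacity. Related work shows that certain sets of dimension at most $d$ are easy to displace \cite{GZ}. In our problem, the set where the error is large moves arbitrarily in time and may sweep the whole domain. We therefore work with the set where the error is small, and show that it can be sampled along a Lagrangian barrier. Such barriers were discovered by Biran \cite{Biran}. The rigidity of products of planar grids appears in \cite{EnP}, and Opshtein and Schlenk \cite{OS} show that their complements are symplectically small in dimension four.

We borrow three further ideas. The passage from displacement to Hofer's norm is Sikorav's trick \cite{Sikorav}, \cite[Section 5.6]{HZ}, which we use in the commutator form of \cite{BIP}. Averaging over translates of a grid goes back to \cite{FF}. Our displacing Hamiltonian uses a staircase function similar to the inner functions of Kolmogorov's superposition theorem.

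\subsection{Main contributions}
The following hold for smooth $H$ with complete flow, population losses with $1<r<\infty$, and confined networks (Definition~\ref{def:confined}). The statements of optimality also use the nesting condition \eqref{eq:nested}.
\begin{itemize}
\item For $r>d$, the loss bounds the backward error, with constants independent of depth, width and weights (Theorem~\ref{thm:upper}).
\item The bound is optimal up to constants, for every weight of the matching term. For $r\leq d$, a vanishing loss does not force a vanishing backward error (Theorem~\ref{thm:sharp}).
\item Mean-square matching of $k$ derivatives of the Hamiltonian controls the backward error if and only if $k>d/2$ (Theorem~\ref{thm:sobolev}). The Sobolev embedding would require $k>d$.
\item Independently of neural networks, Hofer's norm on $\R^{2d}$ satisfies a scale-invariant Sobolev inequality for $d<r<2d$ (Corollary~\ref{cor:hofer}).
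\end{itemize}

\section{Methodology}\label{sec:method}

We write $x=(q,p)\in\R^{2d}$ and consider the system
\[
\dot x=\J\nabla H(x),\qquad \J=\begin{pmatrix}0&\mathbf I_d\\-\mathbf I_d&0\end{pmatrix}.
\]
Throughout, $H$ is smooth ($C^\infty$) and its flow $\phi_t$ is defined for all times. For a time-dependent Hamiltonian $K$, we write $K_t=K(t,\cdot)$ and denote by $\phi_{K,t}$ its flow from time $0$. The symbol $\nabla^j$ denotes the tensor of $j$-th derivatives in $x$. We normalize the training interval to $[0,1]$; any other length is obtained by rescaling time and $H$.

\subsection{The \SF\ and its Hamiltonian}
A \emph{shear} is a map $(q,p)\mapsto(q,p-\nabla V(q))$ or $(q,p)\mapsto(q+\nabla V(p),p)$. A \SF\ \cite{SympFlow} is a finite alternating composition $\bar\psi_t$ of time-dependent shears of the form
\begin{align*}
(q,p)&\mapsto\bigl(q,\;p-\nabla V(t,q)+\nabla V(0,q)\bigr),\\
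(q,p)&\mapsto\bigl(q+\nabla V(t,p)-\nabla V(0,p),\;p\bigr),
\end{align*}
each with its own potential $V$. We allow arbitrary smooth potentials. If they are all $\tanh$ networks with one hidden layer, we speak of a $\tanh$ \SF.

Each factor is the flow of the Hamiltonian $\partial_tV$. Moreover, for any Hamiltonians $A$ and $B$,
\begin{equation}\label{eq:composition}
\phi_{A,t}\circ\phi_{B,t}\quad\text{is the flow of}\quad A_t+B_t\circ\phi_{A,t}^{-1}.
\end{equation}
Iterating \eqref{eq:composition} gives the Hamiltonian $\cH(\bar\psi)$ that generates $\bar\psi_t$. We set
\[
\delta(t,x)=\cH(\bar\psi)(t,x)-H(x).
\]

\subsection{The loss function}
Let $\Omega\subset\R^{2d}$ be the compact training domain. For $1<r<\infty$ and a weight $\gamma\geq0$, define
\begin{equation}\label{eq:loss}
\cL_{r,\gamma}(\bar\psi)=\int_0^1\!\!\int_\Omega\Bigl(\bigl|\partial_t\bar\psi_t(x)-\J\nabla H(\bar\psi_t(x))\bigr|^r+\gamma\,|\delta(t,x)|^r\Bigr)\dd x\,\dd t .
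\end{equation}
For $r=2$ and $\gamma\in\{0,1\}$ this is, up to a constant factor, the expected value of the unsupervised loss of \cite{SympFlow} under uniform sampling.

The loss says nothing about regions it does not sample, so we need a condition on where trajectories go. Fix compact sets $\Omega_0\subset D\subset\Omega$, where $D$ is the closure of a connected open set with Lipschitz boundary. The set $\Omega_0$ contains the initial conditions for which we want a guarantee.

\begin{definition}\label{def:confined}
A \SF\ is \emph{confined} if $\bar\psi_t(\Omega_0)\subset D\subset\bar\psi_t(\Omega)$ for all $t\in[0,1]$.
\end{definition}

This covers the setting of \cite[Theorem 2]{SympFlow} when $\Omega$ is the closure of a connected Lipschitz domain. Indeed, if $\bar\psi_t(\Omega)\subset\Omega$, then $\bar\psi_t(\Omega)$ is a closed subset of full measure, so it equals $\Omega$ and one can take $\Omega_0=D=\Omega$. For our examples we use domains with a margin:
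\begin{equation}\label{eq:nested}
\Int\Omega_0\neq\emptyset,\qquad \phi_t(\Omega_0)\subset\Int D,\qquad D\subset\phi_t(\Int\Omega)\qquad(0\leq t\leq1).
\end{equation}
Compact sublevel sets of $H$ at three increasing regular values satisfy \eqref{eq:nested}, if they are nonempty and the middle one is connected.

\subsection{The backward error}
Long-time predictions are obtained by iterating the step $\bar\psi_1$. Many Hamiltonians generate this step, and backward error analysis may use any of them.

\begin{definition}
The \emph{backward error} of $\bar\psi$ is
\[
\beta(\bar\psi)=\inf\Bigl\{\sup_{t,x}|F(t,x)|\;:\;F\in C_c^\infty([0,1]\times\R^{2d}),\ \ \phi_{H+F,1}=\bar\psi_1\text{ on }\Omega_0\Bigr\}.
\]
\end{definition}

For a confined network, cutting off $\delta$ just outside $D$ shows that $\beta(\bar\psi)\leq\sup_{[0,1]\times D}|\delta|$. The uniform matching assumption $|\delta|\leq\varepsilon_1$ of \cite[Theorem 2]{SympFlow} thus gives $\beta\leq\varepsilon_1$. We ask whether the loss alone gives a conclusion of this kind.

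\section{Theoretical analysis of the backward error}\label{sec:theory}

The letters $c$ and $C$ denote positive constants that may depend on $d$, $r$, $k$, $H$ and the three domains. They never depend on the network, on $\gamma$, or on the scales $b$, $h$, $s$ below.

All our rates are expressed through one function. For an integer $k\geq1$ with $kr>d$, and for $h>0$ and $0<s\leq1$, let
\begin{equation}\label{eq:kappa}
\kappa_{k,r}(h,s)=
\begin{cases}
h^d s^{d-kr}, & s\leq h,\\
h^{2d-kr}, & s\geq h,\ kr<2d,\\
\bigl(1+\log(s/h)\bigr)^{1-r}, & s\geq h,\ kr=2d,\\
s^{2d-kr}, & s\geq h,\ kr>2d.
\end{cases}
\end{equation}
It can be thought of as the Sobolev capacity, at length scale $s$, of a $d$-dimensional torus of radius $h$. It is continuous and nondecreasing in $h$, and $\kappa_{k,r}(2h,s)\leq C\kappa_{k,r}(h,s)$.

\begin{thm}[A-posteriori backward error estimate]\label{thm:upper}
Let $r>d$, $\gamma\geq0$ and $s=(1+\gamma)^{-1/r}$. Every confined \SF\ with backward error $\beta>0$ satisfies
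\begin{equation}\label{eq:main}
\cL_{r,\gamma}(\bar\psi)\geq c\,\beta^r\,\kappa_{1,r}\bigl(\sqrt\beta,s\bigr).
\end{equation}
In particular, if $\cL_{r,0}(\bar\psi)\leq\varepsilon$ for some $\varepsilon\in(0,1/2]$, then
\begin{equation}\label{eq:rates}
\beta\leq C\begin{cases}
\varepsilon^{2/(r+2d)}, & d<r<2d,\\
\varepsilon^{1/r}\bigl(\log(1/\varepsilon)\bigr)^{1-1/r}, & r=2d,\\
\varepsilon^{1/r}, & r>2d.
\end{cases}
\end{equation}
\end{thm}

\begin{proof}[Outline of the proof of Theorem~\ref{thm:upper}]
There are four steps.
\begin{enumerate}
\item Let $\Gamma_h$ be the product of $d$ planar square grids of mesh $h$. We construct a Hamiltonian of size $dh^2$ that moves a given compact subset of the complement of $\Gamma_h$ to arbitrarily many disjoint positions.
\item Hence every flow supported away from $\Gamma_h$, however large its Hamiltonian, ends at a map of Hofer norm at most $2dh^2$. Only the values on $\Gamma_h$ remain to be estimated.
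\item Since $\Gamma_h$ has dimension $d<r$, the $W^{1,r}$ norm of a function controls its maximum on a random translate of $\Gamma_h$. The estimate holds in expectation, so it can be integrated in time.
\item We transport the grid by the true flow and choose $h$ of order $\sqrt\beta$.
\end{enumerate}
Appendix~\ref{app:upper} contains the full proof.
\end{proof}

\begin{thm}[Sharpness]\label{thm:sharp}
Assume \eqref{eq:nested}. There is $b_0>0$ such that the following hold for every $\gamma\geq0$, with $s=(1+\gamma)^{-1/r}$.
\begin{enumerate}
\item[(i)] If $r>d$ and $0<b\leq b_0$, there is a confined $\tanh$ \SF\ with
\[
\beta(\bar\psi)\geq b\qquad\text{and}\qquad \cL_{r,\gamma}(\bar\psi)\leq C\,b^r\kappa_{1,r}\bigl(\sqrt b,s\bigr).
\]
\item[(ii)] Let $1<r\leq d$. Let $T\subset\Omega_0$ be a compact $d$-dimensional submanifold without boundary, and let $G\in C_c^\infty([0,1]\times\Int\Omega_0)$. There are confined $\tanh$ \SFs\ $\bar\psi^n$ with
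\[
\cL_{r,\gamma}(\bar\psi^n)\to0\qquad\text{and}\qquad\bar\psi^n_1\to\phi_1\circ\phi_{G,1}\ \text{ uniformly on }T.
\]
For suitable $T$ and $G$, they satisfy $\beta(\bar\psi^n)\geq b_0$ for all $n$.
\end{enumerate}
\end{thm}

\begin{proof}[Outline of the proof of Theorem~\ref{thm:sharp}]
We construct perturbations of $H$ with small Sobolev norm that displace a Lagrangian torus. By a theorem of Chekanov, no uniformly small Hamiltonian can do the same. We then approximate the perturbed flow and its Hamiltonian simultaneously by \SFs. See Appendices~\ref{app:approx} and~\ref{app:sharp}.
\end{proof}

Together, the two theorems determine the least loss at which a given backward error can occur. Under \eqref{eq:nested}, uniformly in $0<b\leq b_0$ and $\gamma\geq0$,
\begin{equation}\label{eq:law}
\inf\bigl\{\cL_{r,\gamma}(\bar\psi):\bar\psi\text{ confined},\ \beta(\bar\psi)\geq b\bigr\}\;
\begin{cases}
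\asymp b^r\kappa_{1,r}\bigl(\sqrt b,(1+\gamma)^{-1/r}\bigr), & r>d,\\[2pt]
=0, & 1<r\leq d.
\end{cases}
\end{equation}

\begin{remark}[The weight of the matching term]
The balance between the two terms of the loss is left open in \cite{SympFlow}. Equation~\eqref{eq:law} settles its effect on the worst-case backward error. For $r\leq d$, no weight gives a certificate. For $d<r<2d$, the infimum is of order $b^{d+r/2}$ as long as $1+\gamma\leq b^{-r/2}$, just as without matching. For larger weights it is of order $b^{r+d/2}(1+\gamma)^{1-d/r}$.
\end{remark}

One can keep the exponent $2$ by matching derivatives as well. For $k\geq1$, let
\[
\cM_k(\bar\psi)=\sum_{j=0}^k\int_0^1\!\!\int_\Omega|\nabla^j\delta(t,x)|^2\,\dd x\,\dd t .
\]

\begin{thm}[Mean-square matching of derivatives]\label{thm:sobolev}
If $k>d/2$, every confined \SF\ with backward error $\beta>0$ satisfies
\[
\cM_k(\bar\psi)\geq c\,\beta^2\kappa_{k,2}\bigl(\sqrt\beta,1\bigr).
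\]
Under \eqref{eq:nested}, this bound is sharp in the sense of Theorem~\ref{thm:sharp}(i). If $k\leq d/2$ and \eqref{eq:nested} holds, there are confined $\tanh$ \SFs\ with $\cM_k(\bar\psi^n)\to0$ and $\beta(\bar\psi^n)\geq b_0$.
\end{thm}

The estimates use no property of the network other than its being a Hamiltonian flow. We record their form for $H=0$. For a map $\rho$ generated by a compactly supported Hamiltonian, we use Hofer's norm in the normalization
\begin{equation}\label{eq:hofer}
\|\rho\|=\inf\Bigl\{\int_0^1\sup_x|K_t(x)|\,\dd t\;:\;K\in C_c^\infty([0,1]\times\R^{2d}),\ \phi_{K,1}=\rho\Bigr\}.
\end{equation}

\begin{corollary}[Sobolev inequality for Hofer's norm]\label{cor:hofer}
Let $d<r<2d$. For every $K\in C_c^\infty([0,1]\times\R^{2d})$,
\[
\|\phi_{K,1}\|\leq C(d,r)\Bigl(\int_0^1\|\nabla K_t\|_{L^r(\R^{2d})}\,\dd t\Bigr)^{2r/(r+2d)},
\]
and no other power is possible. For $1<r\leq d$, the integral can tend to zero while $\|\phi_{K,1}\|$ stays bounded below, with all supports in one ball.
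\end{corollary}

\section{Examples}\label{sec:examples}

\subsection{Invariant tori}
Let $T\subset\Omega_0$ be a Lagrangian torus on which $H$ is constant, so that $T$ is invariant under $\phi_t$. Although $T$ has measure zero, the backward error constrains how the network moves it. Let $A(T)>0$ be the constant of Proposition~\ref{prop:chekanov} below.

\begin{corollary}\label{cor:tori}
Suppose that $(\bar\psi_1)^j(T)\subset\Omega_0$ for $0\leq j<n$, and that $2n\beta(\bar\psi)<A(T)$. Then $(\bar\psi_1)^n(T)$ meets $T$. In particular, some initial condition on $T$ has zero energy error after $n$ steps.
\end{corollary}

\begin{proof}
By \eqref{eq:betaHofer} there is $\rho$ with $\phi_1\circ\rho=\bar\psi_1$ on $\Omega_0$ and $2n\|\rho\|<A(T)$. The map $\phi_n^{-1}\circ(\phi_1\circ\rho)^n$ is a product of $n$ conjugates of $\rho$, so its norm is less than $A(T)/2$. By Proposition~\ref{prop:chekanov}, it does not displace $T$. Finally, $\phi_n(T)=T$ and $(\phi_1\circ\rho)^n=(\bar\psi_1)^n$ on $T$.
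\end{proof}

For a confined network and $r>d$, Theorem~\ref{thm:upper} allows the condition on $\beta$ to be checked from the loss.

\subsection{Harmonic oscillator}
Let $H=|x|^2/2$ with $d\geq2$, and let $\Omega_0$, $D$, $\Omega$ be balls of increasing radii centered at the origin. Let $T$ be the invariant torus $\{q_i^2+p_i^2=h^2\text{ for all }i\}$, for a small fixed $h$. Choose $G$ so that its flow translates $T$ by $3h$ in the direction $q_1$. This raises the energy of every point of $T$ by at least $3h^2/2$. By Theorem~\ref{thm:sharp}(ii), there are $\tanh$ \SFs\ with arbitrarily small mean-square loss whose first step raises the energy of \emph{every} point of $T$ by at least $h^2$. By Corollary~\ref{cor:tori}, this is impossible for confined networks with sufficiently small $L^r$ loss, for any $r>d$.

\subsection{H\'enon--Heiles system}
The H\'enon--Heiles system considered in \cite{SympFlow} has $d=2$. Cut off its Hamiltonian far from the origin, and take as domains the components containing the origin of three sublevel sets, with increasing energies in $(0,1/6)$. The mean-square loss then lies exactly at the threshold and gives no certificate. A mean cubed residual of size $\varepsilon$ gives $\beta\leq C\varepsilon^{2/7}$, and the power $2/7$ is optimal. Alternatively, it suffices to match two derivatives of the Hamiltonian in mean square. The Sobolev embedding would need $r>4$, or three derivatives.

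\section{Conclusions and further work}\label{sec:conclusions}

For confined networks, a uniform backward error bound follows from an $L^r$ loss exactly when $r$ exceeds the number of degrees of freedom, and \eqref{eq:law} gives the optimal rate.

The results have several limits. They concern population losses, so a finite sample of collocation points would need a separate generalization bound. A small backward error does not bound the energy error of every trajectory. Our examples come with no bound on depth or width, and we do not claim that training finds them. They satisfy Definition~\ref{def:confined} on strictly nested domains, and need not leave any one domain exactly invariant. Finally, the perturbation constructed for Theorem~\ref{thm:upper} has compact support, but this support may be much larger than $\Omega$. We do not know whether, for $d\geq2$ and all $r>d$, it can be kept in a fixed neighborhood of $\Omega$.

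\appendix

\section{Background on Hofer's norm}\label{app:background}

In addition to \eqref{eq:composition}, we use two standard formulas. The path $\phi_{A,t}^{-1}\circ\phi_{B,t}$ is the flow of $(B_t-A_t)\circ\phi_{A,t}$. For a symplectic diffeomorphism $g$, the path $g^{-1}\circ\phi_{A,t}\circ g$ is the flow of $A_t\circ g$. It follows that \eqref{eq:hofer} is subadditive and invariant under inversion and symplectic conjugation, and that for compactly supported $A$ and $B$,
\begin{equation}\label{eq:lipschitz}
\|\phi_{B,1}\|\leq\|\phi_{A,1}\|+\int_0^1\sup_x|B_t-A_t|\,\dd t .
\end{equation}

The infimum in \eqref{eq:hofer} does not change if the integral is replaced by $\sup_{t,x}|K|$. To see this, take a smooth function $m(t)>\sup_x|K_t|$ with almost the same integral as $\sup_x|K_t|$. In the new time $\int_0^tm\big/\!\int_0^1m$, the same path is generated by a Hamiltonian bounded by $\int_0^1m$.

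By \eqref{eq:composition}, $\phi_{H+F,t}=\phi_t\circ\phi_{K,t}$ when $K_t=F_t\circ\phi_t$. The correspondence between $F$ and $K$ preserves the uniform norm and compactness of the support. Therefore
\begin{equation}\label{eq:betaHofer}
\beta(\bar\psi)=\inf\bigl\{\|\rho\|\;:\;\phi_1\circ\rho=\bar\psi_1\text{ on }\Omega_0\bigr\}.
\end{equation}

We use one rigidity theorem. It is not needed for Theorem~\ref{thm:upper}.

\begin{proposition}[Chekanov \cite{Chekanov}]\label{prop:chekanov}
Let $T\subset\R^{2d}\cong\mathbb C^d$ be a compact Lagrangian submanifold without boundary. Let $A(T)>0$ be the infimum of the areas of nonconstant holomorphic discs with boundary on $T$. If $K$ is compactly supported and $\phi_{K,1}(T)\cap T=\emptyset$, then $\int_0^1(\max K_t-\min K_t)\,\dd t\geq A(T)$. In particular, $\|\phi_{K,1}\|\geq A(T)/2$.
\end{proposition}

We call $T$ a \emph{product torus of area at least $A$} if it is a product of smooth Jordan curves, one in each plane $(q_i,p_i)$, each enclosing area at least $A$. In this case $A(T)\geq A$. Indeed, by the open mapping theorem and the maximum principle, a nonconstant component of a holomorphic disc covers the interior of the corresponding curve.

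For a time-dependent function $F$ and a set $Q$, we write
\[
E_{k,r,s}(F;Q)=\sum_{j=0}^k s^{(j-k)r}\int_0^1\!\!\int_Q|\nabla^jF|^r\,\dd x\,\dd t,
\]
and we omit $Q$ when it is $\R^{2d}$.

\section{Proof of the a-posteriori estimates}\label{app:upper}

For $h>0$, define
\[
\varrho(x)=\max_{1\leq i\leq d}\ \min\bigl\{\dist(q_i,h\Z),\ \dist(p_i,h\Z)\bigr\},\qquad\Gamma_h=\{x:\varrho(x)=0\}.
\]
The function $\varrho$ is $1$-Lipschitz and bounded by $h/2$. Its zero set $\Gamma_h$ is the product of $d$ square grids.

\subsection*{Step 1: Displacing the complement of the grid}

\begin{lemma}\label{lem:displace}
Let $S\subset\R^{2d}\setminus\Gamma_h$ be compact and let $N\geq1$. There is a map $f$, generated by a compactly supported Hamiltonian, such that $\|f\|\leq dh^2$ and the sets $S,f(S),\dots,f^N(S)$ are pairwise disjoint.
\end{lemma}

\begin{proof}
Choose $\eta\in(0,h/2)$ with $\varrho>\eta$ on $S$, and put $I_j=[jh+\eta,(j+1)h-\eta]$ for $j\in\Z$. Choose $\lambda\in2h\Z$ larger than the diameter of $S$. Let $\nu:\R\to\R$ be smooth with $\nu=j$ on $I_j$. Let $v:\R\to[0,h^2]$ be smooth and $2h$-periodic with $v'=(-1)^jh$ on $I_j$; a mollified triangle wave has these properties. Define
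\[
G(x)=\sum_{i=1}^d v(\ell_i),\qquad\ell_i=q_i+\lambda\nu(p_i).
\]
Each $\ell_i$ is conserved by the flow of $G$, and $\dot p_i=-v'(\ell_i)$. The flow is therefore
\[
p_i(t)=p_i-t\,v'(\ell_i),\qquad q_i(t)=\ell_i-\lambda\nu(p_i(t)).
\]

Let $x\in S$. Since $\varrho(x)>\eta$, there is an index $i$ with $q_i\in I_j$ and $p_i\in I_{j'}$ for some $j,j'$. Then $\ell_i-q_i\in2h\Z$, so $v'(\ell_i)=(-1)^jh$. At an integer time $n\geq1$ we obtain $\nu(p_i(n))=j'-(-1)^jn$, and hence
\[
q_i(n)=q_i+(-1)^jn\lambda .
\]
This displacement exceeds the diameter of $S$, so $\phi_{G,n}(S)\cap S=\emptyset$.

Multiply $G$ by a compactly supported smooth function with values in $[0,1]$ that equals $1$ near $\bigcup_{0\leq t\leq N}\phi_{G,t}(S)$. Let $f$ be the time-one map of the product. Then $\|f\|\leq dh^2$ and $f^n(S)\cap S=\emptyset$ for $1\leq n\leq N$. Since $f$ is injective, the sets $S,\dots,f^N(S)$ are pairwise disjoint.
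\end{proof}

\subsection*{Step 2: Reduction to the values on the grid}

\begin{lemma}\label{lem:grid}
For every $K\in C_c^\infty([0,1]\times\R^{2d})$, $h>0$ and $a\in\R^{2d}$,
\[
\|\phi_{K,1}\|\leq2dh^2+\int_0^1\sup_{a+\Gamma_h}|K_t|\,\dd t .
\]
\end{lemma}

\begin{proof}
After conjugating by a translation, we may assume $a=0$.

Suppose first that all $K_t$ are supported in one compact set $S$ disjoint from $\Gamma_h$. We apply Sikorav's trick. Fix $N$ and take $f$ from Lemma~\ref{lem:displace}. Put $\rho_m=\phi_{K,m/N}$, and write $g^{(n)}=f^ngf^{-n}$. If $g$ is supported in $S$, then $g^{(n)}$ is supported in $f^n(S)$. Such maps commute for different $n\in\{0,\dots,N\}$. Let
\[
\Theta=\prod_{n=0}^{N-1}\rho_{N-n}^{(n)},\qquad \Xi=\prod_{n=1}^{N}\bigl(\rho_{N-n}^{-1}\,\rho_{N-n+1}\bigr)^{(n)}.
\]
The commutator $f\Theta^{-1}f^{-1}\Theta$ equals $\rho_N$ on $S$. It equals $(\rho_{N-n+1}^{-1}\rho_{N-n})^{(n)}$ on $f^n(S)$ for $1\leq n\leq N$, and it is the identity elsewhere. Consequently
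\[
\rho_N=f\cdot\bigl(\Theta^{-1}f^{-1}\Theta\bigr)\cdot\Xi .
\]
The first two factors each have norm at most $dh^2$. For the third, note that $\rho_m^{-1}\rho_{m+1}$ is the time-one map of $N^{-1}K_{(m+t)/N}\circ\rho_m$, which is supported in $\rho_m^{-1}(S)=S$. Thus $\Xi$ is generated by a sum of $N$ Hamiltonians with disjoint supports, each bounded by $\sup|K|/N$. We conclude that
\[
\|\phi_{K,1}\|\leq2dh^2+\sup|K|/N.
\]
Letting $N\to\infty$ gives $\|\phi_{K,1}\|\leq2dh^2$.

For general $K$, take a smooth $\chi$ with values in $[0,1]$ that equals $1$ near $\Gamma_h$ and is supported within distance $\epsilon$ of $\Gamma_h$. The first part applies to $(1-\chi)K$. Moreover,
\[
\sup_x|\chi K_t|\leq\sup_{\Gamma_h}|K_t|+\epsilon\sup|\nabla K|.
\]
The claim follows from \eqref{eq:lipschitz} as $\epsilon\to0$.
\end{proof}

\subsection*{Step 3: The maximum on a random grid}

Below, the supremum of a nonnegative function over the empty set is $0$. The suprema that we integrate are upper semicontinuous in $(a,t)$, and hence measurable.

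\begin{lemma}\label{lem:trace}
Let $k\geq1$, $r>1$ and $kr>d$. Let $h>0$, $0<s\leq1$ and $t\in[0,1]$, and let $a$ be uniformly distributed in $[0,h]^{2d}$. For every smooth $u:\R^{2d}\to\R$,
\[
\mathbb E_a\sup_{D\cap\phi_t(a+\Gamma_h)}|u|^r\leq\frac{C}{\kappa_{k,r}(h,s)}\sum_{j=0}^ks^{(j-k)r}\int_D|\nabla^ju|^r\,\dd x ,
\]
with $C$ independent of $u$ and $t$.
\end{lemma}

\begin{proof}
Let $\Lambda\geq1$ be a Lipschitz constant on $D$ for all the maps $\phi_t^{-1}$, $t\in[0,1]$. Put $g=\sum_{j\leq k}s^{j-k}|\nabla^ju|$.

\emph{A pointwise bound.} Since $D$ has Lipschitz boundary, each $x\in D$ is the vertex of a cone contained in $D$, with fixed aperture and fixed height $c_0\leq1/\Lambda$. Let $\vartheta$ be a smooth function on $[0,1]$ that equals $1$ near $0$ and vanishes near $1$. For each unit direction $\omega$ of the cone, $k$ integrations by parts give
\[
u(x)=\frac{(-1)^k}{(k-1)!}\int_0^{c_0s}\tau^{k-1}\,\partial_\tau^k\Bigl[\vartheta\Bigl(\frac{\tau}{c_0s}\Bigr)u(x+\tau\omega)\Bigr]\dd\tau .
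\]
The derivative is bounded by $Cg(x+\tau\omega)$. Averaging over $\omega$, we obtain the usual potential estimate
\begin{equation}\label{eq:riesz}
|u(x)|\leq C\int_{D\cap B(x,s/\Lambda)}g(y)\,|x-y|^{k-2d}\,\dd y .
\end{equation}

\emph{A weight concentrated on the grid.} Because $kr>d$, we can fix an exponent $\theta$ with
\[
\max\{0,\,2d-kr\}<\theta<d .
\]
Put $\mu=\min\{h,s\}$ and define the nonincreasing function
\[
W(\tau)=(h/\mu)^d(\mu/\tau)^\theta\quad\text{for }\tau\leq\mu,\qquad W(\tau)=0\quad\text{for }\tau>\mu .
\]
Let $w_a(y)=W\bigl(\varrho(\phi_t^{-1}(y)-a)\bigr)$. For every point $z$, independence of the coordinates of $a$ gives $\mathbb P(\varrho(z-a)\leq\tau)\leq(4\tau/h)^d$. Splitting into dyadic ranges and using $\theta<d$, we get for every $y$
\begin{equation}\label{eq:weight}
\mathbb E_a\,w_a(y)\leq\sum_{n\geq0}(h/\mu)^d\,2^{(n+1)\theta}\,\bigl(4\mu2^{-n}/h\bigr)^d\leq C .
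\end{equation}

\emph{H\"older's inequality.} Let $x\in D\cap\phi_t(a+\Gamma_h)$, and let $y\in D$ satisfy $\tau:=\Lambda|x-y|\leq s$. Since $\varrho(\phi_t^{-1}(x)-a)=0$, we have
\[
\varrho(\phi_t^{-1}(y)-a)\leq\min\{\tau,h\}\leq\mu .
\]
Hence $w_a(y)\geq W(\min\{\tau,h\})>0$. Insert $w_a^{1/r}w_a^{-1/r}$ in \eqref{eq:riesz} and apply H\"older's inequality. Polar coordinates give
\begin{equation}\label{eq:holder}
|u(x)|^r\leq C\,\mathcal I^{\,r-1}\int_Dg^rw_a\,\dd y,\qquad
\mathcal I=\int_0^s\Bigl(\frac{\tau^{kr-2d}}{W(\min\{\tau,h\})}\Bigr)^{\frac1{r-1}}\frac{\dd\tau}{\tau}.
\end{equation}
The integral $\mathcal I$ converges at $0$ because $kr-2d+\theta>0$. If $s>h$, then $\mu=h$ and $W(h)=1$. So in all cases
\[
\mathcal I\leq C\bigl(\mu^{kr-d}h^{-d}\bigr)^{\frac1{r-1}}+\int_\mu^s\tau^{\frac{kr-2d}{r-1}}\frac{\dd\tau}{\tau}.
\]
In each of the four cases of \eqref{eq:kappa}, this yields $\mathcal I^{\,r-1}\leq C/\kappa_{k,r}(h,s)$. The bound in \eqref{eq:holder} does not depend on $x$. Take the supremum over $x$, then the expectation over $a$, and use \eqref{eq:weight}.
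\end{proof}

\subsection*{Step 4: Combining the estimates}

\begin{lemma}\label{lem:general}
Let $k\geq1$, $r>1$, $kr>d$ and $0<s\leq1$. Let $\bar\psi$ be confined, with backward error $\beta>0$. For every smooth function $m(t)$,
\[
E_{k,r,s}(\delta-m;D)\geq c\,\beta^r\kappa_{k,r}\bigl(\sqrt\beta,s\bigr).
\]
\end{lemma}

\begin{proof}
Let $D_\epsilon$ be the closed $\epsilon$-neighborhood of $D$. Take a smooth $\zeta$ with values in $[0,1]$ that equals $1$ near $D$ and is supported in $D_\epsilon$. Put $F=\zeta\cdot(\delta-m)$.

Near $D$, the Hamiltonians $H+F$ and $\cH(\bar\psi)$ have the same vector field. The trajectories of the network from $\Omega_0$ stay in $D$, so $\phi_{H+F,t}=\bar\psi_t$ on $\Omega_0$. Apply \eqref{eq:betaHofer} and Lemma~\ref{lem:grid} to $K_t=F_t\circ\phi_t$. For all $a$ and $h$,
\[
\beta\leq2dh^2+\int_0^1\sup_{D_\epsilon\cap\phi_t(a+\Gamma_h)}|\delta_t-m(t)|\,\dd t .
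\]
By compactness, as $\epsilon\downarrow0$ the supremum decreases to the supremum over $D\cap\phi_t(a+\Gamma_h)$. By dominated convergence, we may therefore replace $D_\epsilon$ by $D$.

Choose $h$ with $4dh^2=\beta$. Jensen's inequality gives, for every $a$,
\[
(\beta/2)^r\leq\int_0^1\sup_{D\cap\phi_t(a+\Gamma_h)}|\delta_t-m(t)|^r\,\dd t .
\]
Average over $a$ and apply Lemma~\ref{lem:trace} at each time. The result follows because $\kappa_{k,r}(h,s)\geq c\,\kappa_{k,r}(\sqrt\beta,s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The residual in \eqref{eq:loss} equals $\J\nabla\delta(t,\bar\psi_t(x))$. The map $\bar\psi_t$ preserves volume, and $D$ is contained in both $\Omega$ and $\bar\psi_t(\Omega)$. Hence
\[
\cL_{r,\gamma}(\bar\psi)\geq\int_0^1\!\!\int_D\bigl(|\nabla\delta|^r+\gamma|\delta|^r\bigr)\,\dd x\,\dd t .
\]
Recall that $s^{-r}=1+\gamma$. If $\gamma\geq1$, take $m=0$. If $\gamma<1$, let $m(t)$ be the mean of $\delta_t$ over $D$ and use the Poincar\'e inequality. In both cases $E_{1,r,s}(\delta-m;D)\leq C\cL_{r,\gamma}(\bar\psi)$, and Lemma~\ref{lem:general} gives \eqref{eq:main}.

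For \eqref{eq:rates}, take $\gamma=0$, so that $s=1$. If $\beta>1$, then \eqref{eq:main} gives $\beta\leq C$ and $\varepsilon\geq c$, and the claim follows. If $0<\beta\leq1$ and $r\neq2d$, solve \eqref{eq:main} for $\beta$. If $0<\beta\leq1$ and $r=2d$, then \eqref{eq:main} gives $\beta^r\leq C\varepsilon(1+\log(1/\beta))^{r-1}$. Either $\beta\leq\varepsilon$ or $\log(1/\beta)\leq\log(1/\varepsilon)$, and both alternatives imply \eqref{eq:rates}.
\end{proof}

The inequality in Theorem~\ref{thm:sobolev} is Lemma~\ref{lem:general} with $r=2$, $s=1$ and $m=0$.

\begin{proof}[Proof of the inequality in Corollary~\ref{cor:hofer}]
Put $\ell=\int_0^1\|\nabla K_t\|_{L^r}\,\dd t$, and assume $\ell>0$. Replacing $K$ by $\lambda^2K(t,x/\lambda)$ multiplies $\|\phi_{K,1}\|$ by $\lambda^2$ and $\ell$ by $\lambda^{1+2d/r}$. Since Hofer's norm is not identically zero, the stated power is the only possible one.

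By this scaling, we may assume that $K$ is supported in the unit ball and that $\ell\leq1$. Apply Lemma~\ref{lem:trace} with $H=0$, $k=s=1$ and $D$ the closed unit ball, and use $\|K_t\|_{L^r}\leq C\|\nabla K_t\|_{L^r}$. For $h\leq1$ we obtain
\[
\mathbb E_a\sup_{a+\Gamma_h}|K_t|\leq Ch^{1-2d/r}\|\nabla K_t\|_{L^r}.
\]
Lemma~\ref{lem:grid} now gives $\|\phi_{K,1}\|\leq2dh^2+Ch^{1-2d/r}\ell$. Take $h=\ell^{r/(r+2d)}$.
\end{proof}

\section{Approximating a flow together with its Hamiltonian}\label{app:approx}

The universal approximation theorem of \cite{SympFlow} concerns the flow only, while we also need to control the Hamiltonian. The next lemma uses the known splitting of polynomials into ridge functions; see \cite{Tapley} and the references there, and compare \cite[Corollary 1.3]{BT}.

\begin{lemma}\label{lem:approx}
Let $G\in C^\infty([0,1]\times\R^{2d})$ generate a path $\phi_{G,t}$ of diffeomorphisms of $\R^{2d}$. There are $\tanh$ \SFs\ $\bar\psi^n$ with the following properties, for every compact $Q$, every $k$ and every $r<\infty$:
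\begin{enumerate}
\item[(a)] $\bar\psi^n_t\to\phi_{G,t}$ and $(\bar\psi^n_t)^{-1}\to\phi_{G,t}^{-1}$ uniformly on $[0,1]\times Q$;
\item[(b)] $\int_0^1\|\cH(\bar\psi^n)(t,\cdot)-G_t\|_{C^k(Q)}^r\,\dd t\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Convergence in $C^\infty_{\rm loc}$ means uniform convergence of all derivatives in $(t,x)$ on compact subsets of $[0,1]\times\R^{2d}$. A \emph{word} is a finite composition $w_t$ of shears whose potentials are smooth jointly in $t$ and the spatial variable. Its factors need not be the identity at $t=0$.

\emph{1. Approximation by words.} Fix a closed ball $B$. Approximate $G$, with any prescribed number of derivatives, by a polynomial $P(t,x)$ on a compact neighborhood of the trajectories from $B$. The flow of $P$ then exists on $[0,1]\times B$ and approximates that of $G$, with any prescribed number of derivatives.

Powers of linear forms span the polynomials. Up to a function of $t$, we can thus write
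\[
P(t,x)=\sum_{j=1}^Mc_j(t)f_j(x),\qquad f_j(x)=(\xi_j\cdot x)^{m_j},\quad\xi_j\neq0,
\]
with polynomials $c_j$. The time-$u$ flow of $f_j$ is $x\mapsto x+u\J\nabla f_j(x)$. It is conjugate to the shear with potential $uq_1^{m_j}$ by a symplectic matrix whose first row is $\xi_j$. Every symplectic matrix is a product of linear shears \cite{JTZ}. Therefore
\[
w^N_t=\Phi_{N-1}\circ\dots\circ\Phi_0,\qquad
\Phi_n=\phi_{f_M,\,tc_M(nt/N)/N}\circ\dots\circ\phi_{f_1,\,tc_1(nt/N)/N},
\]
is a word, and $w_0^N$ is the identity.

Uniformly on bounded complex sets of $(t,x)$,
\[
\Phi_n(x)=x+N^{-1}t\,\J\nabla P(nt/N,x)+O(N^{-2}).
\]
So $w^N_t$ consists of $N$ steps of a consistent one-step method for the equation $x'(u)=t\,\J\nabla P(ut,x(u))$ on $0\leq u\leq1$. The exact solution at $u=1$ is $\phi_{P,t}(x)$, and it exists for $(t,x)$ in a compact complex neighborhood of $[0,1]\times B$. The discrete Gronwall inequality gives uniform convergence on this neighborhood. Since $w^N$ is polynomial in $(t,x)$, Cauchy's estimates give convergence of all derivatives on $[0,1]\times B$. A diagonal argument produces words $w^n$ with $w^n_0=\mathrm{id}$ and $w^n\to\phi_G$ in $C^\infty_{\rm loc}$.

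\emph{2. Starting each factor at the identity.} Fix $\tau\in(0,1/2)$. Choose a smooth $\sigma:[0,1]\to[0,1]$ with $\sigma=0$ on $[0,\tau]$, $\sigma(t)=t$ on $[2\tau,1]$, and $0\leq\sigma'\leq3$. Choose a smooth $\lambda$ with $\lambda(0)=0$ and $\lambda=1$ on $[\tau,1]$.

For a word $w$ with $w_0=\mathrm{id}$, let $w_t[\lambda]$ be the same word with every potential multiplied by $\lambda$. Considering $t\leq\tau$ and $t\geq\tau$ separately, we see that
\[
w_{\sigma(t)}=w_{\sigma(t)}[\lambda(t)]\circ\bigl(w_0[\lambda(t)]\bigr)^{-1}.
\]
Every potential on the right vanishes at $t=0$. After inserting zero potentials to make the factors alternate, the right side is a \SF.

We have obtained \SFs\ $\bar\psi^n_t=w^n_{\sigma(t)}$ that converge to $\phi_{G,\sigma(t)}$ in $C^\infty_{\rm loc}$. All these maps are diffeomorphisms of $\R^{2d}$, so their inverses also converge in $C^\infty_{\rm loc}$. Hence so do the vector fields
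\[
\J\nabla\cH(\bar\psi^n)=(\partial_t\bar\psi^n_t)\circ(\bar\psi^n_t)^{-1}.
\]
Adding a function of $t$ to one potential leaves the map unchanged and adds its derivative to $\cH(\bar\psi^n)$. We use this to arrange $\cH(\bar\psi^n)(t,0)=\sigma'(t)G(\sigma(t),0)$. Then $\cH(\bar\psi^n)\to\sigma'(t)G(\sigma(t),x)$ in $C^\infty_{\rm loc}$.

\emph{3. Neural potentials.} Networks with one hidden $\tanh$ layer approximate every smooth function, with any finite number of derivatives, uniformly on compact sets \cite[Theorem 4.1]{Pinkus}. A \SF, its inverse and its Hamiltonian are obtained from the potentials by finitely many differentiations, sums and compositions. They therefore depend continuously on the potentials in $C^\infty_{\rm loc}$, and we may take the $\bar\psi^n$ to be $\tanh$ \SFs.

\emph{4. Removing the change of time.} As $\tau\to0$, the map $\phi_{G,\sigma(t)}$ and its inverse converge to $\phi_{G,t}$ and its inverse, uniformly on compact sets. The difference $\sigma'(t)G_{\sigma(t)}-G_t$ vanishes for $t\geq2\tau$, and it is bounded in $C^k(Q)$ independently of $\tau$. A second diagonal argument gives (a) and (b).
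\end{proof}

\section{Proof of sharpness}\label{app:sharp}

We assume \eqref{eq:nested}. After a translation of coordinates, $\Int\Omega_0$ contains the closed ball of some radius $R_0\leq1$ about the origin. Set $b_0=R_0^2/(\sqrt d+4)^2$. We work with a general order $k\geq1$ and exponent $r>1$, so as to prove Theorems~\ref{thm:sharp} and~\ref{thm:sobolev} together.

\subsection*{Step 1: From Hamiltonians to networks}

\begin{lemma}\label{lem:transfer}
Let $K\in C_c^\infty([0,1]\times\Int\Omega_0)$. There are confined $\tanh$ \SFs\ $\bar\psi^n$ such that $\bar\psi^n_1\to\phi_1\circ\phi_{K,1}$ uniformly on $\Omega$ and, with $s=(1+\gamma)^{-1/r}$,
\[
\limsup_n\cL_{r,\gamma}(\bar\psi^n)\leq CE_{1,r,s}(K),\qquad\limsup_n\cM_k(\bar\psi^n)\leq CE_{k,2,1}(K).
\]
The constant $C$ does not depend on $K$. If $\phi_{K,1}$ displaces a product torus $T\subset\Omega_0$ of area at least $2b$, then $\beta(\bar\psi^n)\geq b$ for large $n$.
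\end{lemma}

\begin{proof}
Put $F_t=K_t\circ\phi_t^{-1}$. Apply Lemma~\ref{lem:approx} to $H+F$, whose flow is $\phi_t\circ\phi_{K,t}$.

The map $\phi_{K,t}$ preserves $\Omega_0$ and $\Int\Omega$. By \eqref{eq:nested}, the limiting flow sends $\Omega_0$ into $\Int D$, and its inverse sends $D$ into $\Int\Omega$. By compactness and Lemma~\ref{lem:approx}(a), the same holds for $\bar\psi^n$ when $n$ is large. These networks are confined.

Let $Q$ be a ball containing $\Omega$ and all the sets $\bar\psi^n_t(\Omega)$. A change of variables in the residual term gives
\[
\cL_{r,\gamma}(\bar\psi^n)\leq E_{1,r,s}(\cH(\bar\psi^n)-H;Q),\qquad\cM_k(\bar\psi^n)\leq E_{k,2,1}(\cH(\bar\psi^n)-H;Q).
\]
By Lemma~\ref{lem:approx}(b), the right sides converge to the corresponding quantities for $F$. The chain rule, volume preservation and $s\leq1$ give $E_{k,r,s}(F)\leq CE_{k,r,s}(K)$.

Finally, if $\phi_{K,1}$ displaces $T$, then so does $\phi_1^{-1}\circ\bar\psi^n_1$ for large $n$. Every $\rho$ in \eqref{eq:betaHofer} agrees with this map on $T$. Proposition~\ref{prop:chekanov} gives $\|\rho\|\geq b$.
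\end{proof}

\subsection*{Step 2: Translating a thin neighborhood of a torus}

Let $0<b\leq b_0$ and $0<s\leq1$. Put $h=\sqrt b$ and $\mu=\min\{h,s\}$. Let $T_h$ be the product of the $d$ circles of radius $h$ centered at the origin. It is a product torus of area $\pi b\geq2b$, and its $\mu$-neighborhood has volume at most $(4\pi h\mu)^d$.

By mollifying an indicator function, choose $\chi$ that equals $1$ near $T_h$, is supported in this neighborhood, and satisfies $|\nabla^j\chi|\leq C\mu^{-j}$ for $0\leq j\leq k$. With $e_1$ the unit vector in the direction $q_1$, define
\begin{equation}\label{eq:tube}
K(t,x)=3h\,p_1\,\chi(x-3hte_1).
\end{equation}
The support lies in the ball of radius $(\sqrt d+4)h\leq R_0$. Near $T_h+3hte_1$, the vector field of $K_t$ is $3he_1$. Thus $\phi_{K,1}(T_h)=T_h+3he_1$, which is disjoint from $T_h$.

On the support we have $|p_1|\leq2h$, so $|\nabla^jK|\leq Ch^2\mu^{-j}$. Since $\mu\leq s$,
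\begin{equation}\label{eq:tubeCost}
E_{k,r,s}(K)\leq C\,b^r\,h^d\mu^{d-kr}.
\end{equation}
Put $M=48\sqrt d/R_0$, and suppose $kr>d$. If $kr<2d$ or $s\leq Mh$, comparison with \eqref{eq:kappa} shows that \eqref{eq:tubeCost} is at most $Cb^r\kappa_{k,r}(h,s)$.

\subsection*{Step 3: A logarithmic profile}

We now treat the remaining range, $kr\geq2d$ and $s>Mh$. Set
\[
U=\frac{R_0s}{6},\qquad
u=\begin{cases}4\sqrt d\,h,&kr=2d,\\ U/2,&kr>2d,\end{cases}\qquad
\alpha=\frac{3b}{\log(U/u)} .
\]
In both cases $U\geq2u$, $u\geq4\sqrt d\,h$ and $\alpha\leq5h^2$.

Let $\mathcal N:\R^{2d}\to[0,\infty)$ be positively homogeneous of degree one and smooth away from $0$. We require that $|x|/3\leq\mathcal N(x)\leq|x|$, and that $\mathcal N(x)=q_1$ on the cone $\{|x|\leq2q_1\}$. Such a function is obtained by interpolating between $q_1$ and $|x|$ on the unit sphere. Let $\vartheta$ be smooth, equal to $1$ on $[u,U]$ and supported in $[u/2,2U]$, with $|\vartheta^{(j)}(\tau)|\leq C\tau^{-j}$ for $0\leq j\leq k$. Define the autonomous Hamiltonian
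\[
K(x)=\alpha\int_{\mathcal N(x)}^\infty\vartheta(\tau)\,\frac{\dd\tau}{\tau}.
\]
It is constant near the origin, hence smooth. It is supported in the ball of radius $6U=R_0s$.

The planar region $\{u<q_1<U,\ 0<q_1p_1<\alpha\}$ is a rectangle of area $3b$ in the area-preserving coordinates $(\log q_1,\,q_1p_1)$. Choose in it a smooth Jordan curve enclosing area $2b$. Let $T$ be the product of this curve with the centered circles of radius $h$ in the other $d-1$ planes.

For $x\in T$, consider the path $p_1(t)=p_1+t\alpha/q_1$, $0\leq t\leq1$, with all other coordinates fixed. Along it,
\[
0<p_1(t)<2\alpha/q_1\leq q_1\qquad\text{and}\qquad(d-1)h^2\leq q_1^2 .
\]
Thus $|x(t)|^2\leq3q_1^2$. The path lies in $\Omega_0$ and in the interior of the cone, where $K$ depends only on $q_1$ and $\partial_{q_1}K=-\alpha/q_1$. It is therefore a trajectory of $K$. At time one it has $q_1p_1>\alpha$, so $\phi_{K,1}$ displaces $T$.

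The tensor $\nabla^kK$ is supported in $\{u/2\leq|x|\leq6U\}$ and is bounded by $C\alpha|x|^{-k}$. Since $K$ is supported in a ball of radius at most $s$, Friedrichs' inequality gives $\|\nabla^jK\|_{L^r}\leq Cs^{k-j}\|\nabla^kK\|_{L^r}$ for $j\leq k$. Hence
\[
E_{k,r,s}(K)\leq C\alpha^r\int_{u/2}^{6U}\tau^{2d-1-kr}\,\dd\tau\leq Cb^r
\begin{cases}\bigl(\log(U/u)\bigr)^{1-r},&kr=2d,\\ s^{2d-kr},&kr>2d.\end{cases}
\]
When $kr=2d$ we have $U/u=2s/(Mh)\geq2$, so $\log(U/u)\geq c\,(1+\log(s/h))$. In both cases $E_{k,r,s}(K)\leq Cb^r\kappa_{k,r}(h,s)$.

Steps 2 and 3, combined with Lemma~\ref{lem:transfer}, prove Theorem~\ref{thm:sharp}(i) on taking $k=1$. They prove the sharpness claim of Theorem~\ref{thm:sobolev} on taking $r=2$ and $s=1$.

\subsection*{Step 4: At and below the threshold}

Suppose $kr\leq d$, and let $T$ and $G$ be as in Theorem~\ref{thm:sharp}(ii). Fix a smooth $\vartheta:\R\to[0,1]$ with $\vartheta=0$ on $(-\infty,1]$ and $\vartheta=1$ on $[2,\infty)$. For small $\epsilon>0$, define
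\[
\chi_\epsilon(x)=\vartheta\Bigl(\frac{\log\dist(x,T)}{\log\epsilon}\Bigr),
\]
with $\chi_\epsilon=1$ on $T$. This function is smooth. It equals $1$ within distance $\epsilon^2$ of $T$ and vanishes beyond distance $\epsilon$. In tubular coordinates one finds
\[
|\nabla^j\chi_\epsilon(x)|\leq C_T\,|\log\epsilon|^{-1}\dist(x,T)^{-j},\qquad1\leq j\leq k .
\]
Since $T$ has codimension $d$ and $jr\leq d$,
\[
\int|\nabla^j\chi_\epsilon|^r\,\dd x\leq C_T|\log\epsilon|^{-r}\int_{\epsilon^2}^{\epsilon}\tau^{d-1-jr}\,\dd\tau\leq C_T|\log\epsilon|^{1-r}.
\]
Also $\int|\chi_\epsilon|^r\leq C_T\epsilon^d$. As $r>1$, it follows that $\chi_\epsilon\to0$ in $W^{k,r}$.

Put $K^\epsilon_t=G_t\cdot(\chi_\epsilon\circ\phi_{G,t}^{-1})$. This Hamiltonian is supported in $\Int\Omega_0$ and equals $G_t$ near $\phi_{G,t}(T)$. Hence $\phi_{K^\epsilon,t}=\phi_{G,t}$ on $T$. For each fixed $s$, we have $E_{k,r,s}(K^\epsilon)\to0$ as $\epsilon\to0$. Lemma~\ref{lem:transfer} and a diagonal choice give confined $\tanh$ \SFs\ whose loss tends to zero and whose step converges to $\phi_1\circ\phi_{G,1}$ on $T$.

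In particular, take $T=T_h$ with $h=\sqrt{b_0}$, and let $G$ be the Hamiltonian \eqref{eq:tube} with $\mu=h$. Every $\phi_{K^\epsilon,1}$ then displaces $T$, so the networks can be chosen with $\beta\geq b_0$. This proves Theorem~\ref{thm:sharp}(ii) and the last claim of Theorem~\ref{thm:sobolev}. By Proposition~\ref{prop:chekanov}, we also have $\|\phi_{K^\epsilon,1}\|\geq b_0$. With $k=1$, this proves the last claim of Corollary~\ref{cor:hofer}.\hfill$\blacksquare$

\end{document}
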